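# A Short Convergence Proof for the Original Three-term Hestenes-Stiefel Method on Smooth Convex Functions with Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Zhou [Adv. Model. Optim., 14 (2012), no. 1] proved that the three-term Hestenes-Stiefel (THS) method with the strong Wolfe line search satisfies $\liminf\|\nabla f(x_k)\|=0$ when $f$ is a convex $C^2$ function with a bounded level set. This note gives a short, self-contained proof that needs no Lipschitz constant, no stepsize bound and no Zoutendijk condition. The proof applies to convex $C^1$ functions with a bounded level set under the standard Wolfe line search, and it gives $\|\nabla f(x_k)\|\to0$. The R-linear rate for strongly convex $C^2$ functions follows from the same estimate of the search direction.

**Keywords.** Three-term conjugate gradient method, convex function, Wolfe line search, global convergence.

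**AMS subject classification 2020.** 65K05, 90C25, 90C30.

## 1 Introduction

Let $f:R^n\to R$ be continuously differentiable, with gradient $g$. The problem studied here is

$$\min_{x\in R^n} f(x). \tag{1.1}$$

Given iterates $x_k$, write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The three-term Hestenes-Stiefel (THS) method of Zhang, Zhou and Li [8] searches along

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\frac{g_{k+1}^Ty_k}{d_k^Ty_k}\,d_k-\frac{g_{k+1}^Td_k}{d_k^Ty_k}\,y_k. \tag{1.2}$$

Its convergence for strongly convex functions was established in [8]. Zhang and Zhou [9, Theorem 2.1] then showed that $\liminf\|g_k\|=0$ for convex $C^2$ functions with a bounded level set, under the strong Wolfe line search. Theirs is the only earlier proof of this theorem that we know. It has three stages.

1. Lipschitz continuity of $g$ gives a lower bound on the stepsize, and hence the Zoutendijk condition $\sum\|g_k\|^4/\|d_k\|^2<\infty$.
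2. The inequality $\|y_k\|^2\le M_1s_k^Ty_k$, quoted from [2], is combined with the strong Wolfe conditions to give $y_k\to0$.
3. If $\|g_k\|$ stays away from zero, a recursion shows that $\|d_k\|^2/\|g_k\|^4$ grows at most linearly. This contradicts the first stage.

The aim of this note is to replace that argument by two elementary observations. First, the ratio $\|d_k\|/\|g_k\|$ is at least 1, so it cannot keep halving. Second, a tangent plane of a differentiable convex function is tangent wherever it meets the graph. No series is summed, and neither the Lipschitz condition nor the inequality from [2] is used. As a result, $C^1$ smoothness and the standard Wolfe line search suffice.

The ingredients have classical sources. Bounding $\|d_k\|/\|g_k\|$ for strongly convex functions goes back to Polak and Ribière [4]. Powell [5] derived a recursion for the angle between $d_k$ and $-g_k$ in the Polak-Ribière method with exact line searches, and proved convergence on a bounded level set under the extra hypothesis $s_k\to0$. Shanno [7] obtained a related result for a memoryless quasi-Newton method with inexact searches. Estimate (2.5) below is the analogue of Powell's recursion for (1.2), and it bounds the terms of (1.2) as in [8, 9]. The fact about tangent planes is standard convex analysis [6, Section 23]. Convergence for $C^1$ functions is also known for a modified Polak-Ribière method that enforces an angle bound by truncation [1].

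What this note adds is the way the two observations are combined. The first selects a subsequence of steps, and the second shows that the endpoints of these steps accumulate at minimizers, whether or not $s_k\to0$. The next section gives this proof and then recovers the R-linear rate of [9] for strongly convex $C^2$ functions.

## 2 Convergence properties

The iterates are

$$x_{k+1}=x_k+\alpha_kd_k,\quad k=0,1,\ldots, \tag{2.1}$$

where $d_k$ is given by (1.2) and $\alpha_k>0$ satisfies the standard Wolfe conditions

$$\begin{cases} f(x_{k+1})\le f(x_k)+\delta\, g_k^T(x_{k+1}-x_k),\\ g_{k+1}^Td_k\ge\sigma\, g_k^Td_k,\end{cases} \tag{2.2}$$

with $0<\delta<\sigma<1$. The strong Wolfe steps used in [9] are a special case. The method stops if a gradient vanishes, so we suppose that $g_k\ne0$ for all $k$.

The last two terms of (1.2) cancel in the inner product with $g_{k+1}$. Together with the second condition in (2.2), this gives, by induction,

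$$g_k^Td_k=-\|g_k\|^2,\qquad d_k^Ty_k\ge(1-\sigma)\|g_k\|^2>0. \tag{2.3}$$

In particular, (1.2) is well defined and $f(x_k)$ is decreasing.

**Assumption 2.1**

(i) The set $\Omega_0=\{x\in R^n\mid f(x)\le f(x_0)\}$ is bounded.

(ii) $f$ is convex and continuously differentiable.

Under this assumption $f$ is bounded below, so stepsizes satisfying (2.2) exist [3, Lemma 3.1]. The results below hold for every choice of them. The lemma does not use Assumption 2.1.

**Lemma 2.1.** *If $\{x_k\}$ satisfies (2.1), (1.2) and (2.2), then for infinitely many $k$,*

$$(1-\sigma)\|g_k\|\le6\,\|g_{k+1}-g_k\|. \tag{2.4}$$

*Proof.* Put $t_k=\|d_k\|/\|g_k\|$. By (1.2), (2.3) and the Cauchy-Schwarz inequality, $t_k\ge1$ and

$$t_{k+1}\le1+\frac{2\|d_k\|\|y_k\|}{d_k^Ty_k}\le\frac{3\|d_k\|\|y_k\|}{d_k^Ty_k}\le\frac{3\|y_k\|}{(1-\sigma)\|g_k\|}\,t_k. \tag{2.5}$$

We have $t_{k+1}\ge t_k/2$ for infinitely many $k$, since otherwise $t_k\to0$. For each such $k$, (2.5) gives (2.4). □

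The main theorem follows by passing to the limit in (2.4). It contains [9, Theorem 2.1].

**Theorem 2.1.** *Suppose that Assumption 2.1 holds and that $\{x_k\}$ satisfies (2.1), (1.2) and (2.2). Then $f(x_k)\to\min f$ and*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof.* The iterates lie in the bounded set $\Omega_0$. Among the indices satisfying (2.4), choose a subsequence along which $x_k\to u$ and $x_{k+1}\to v$. Since $f(x_k)$ is decreasing, $f(u)=f(v)=\lim f(x_k)$. The first condition in (2.2) therefore gives $g(u)^T(v-u)\ge0$ in the limit. Hence the convex function

$$\varphi(x)=f(x)-g(u)^Tx$$

satisfies $\varphi(v)\le\varphi(u)$. But $\nabla\varphi(u)=0$, so $u$ minimizes $\varphi$, and then so does $v$. Thus $\nabla\varphi(v)=0$, that is, $g(v)=g(u)$. Taking the limit in (2.4) now gives $g(u)=0$.

By convexity, $\lim f(x_k)=f(u)=\min f$. So every accumulation point of the bounded sequence $\{x_k\}$ minimizes $f$, and $g_k\to0$ by continuity of $g$. □

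For completeness we also recover the rate in [9, Theorem 2.2]. Once (2.5) is available, the argument is the usual one, as in [9].

**Assumption 2.2** $f$ is a convex $C^2$ function, and for some constants $0<m\le M$,

$$m\|d\|^2\le d^T\nabla^2f(x)d\le M\|d\|^2\quad\text{for all } d\in R^n,\ x\in\Omega_0.$$

Since $\Omega_0$ is convex, Taylor's formula gives, for $x,z\in\Omega_0$,

$$\|g(z)-g(x)\|\le M\|z-x\|,\qquad f(z)\ge f(x)+g(x)^T(z-x)+\frac m2\|z-x\|^2. \tag{2.6}$$

The second inequality shows that $\Omega_0$ is bounded, that $f$ has a unique minimizer $x^*$, and that

$$\frac m2\|x-x^*\|^2\le f(x)-f(x^*)\le\frac1{2m}\|g(x)\|^2,\quad x\in\Omega_0. \tag{2.7}$$

**Theorem 2.2.** *Suppose that Assumption 2.2 holds and that $\{x_k\}$ satisfies (2.1), (1.2) and (2.2). Then for all $k\ge0$,*

$$f(x_k)-f(x^*)\le r^k\big(f(x_0)-f(x^*)\big),\qquad \|x_k-x^*\|\le r^{k/2}\Big(\frac2m\big(f(x_0)-f(x^*)\big)\Big)^{1/2},$$

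*where $r=1-2\delta(1-\sigma)m^3/(9M^3)\in(0,1)$.*

*Proof.* Applying (2.6) to $x_k$ and $x_{k+1}$ in both orders, we get $\|y_k\|\le M\alpha_k\|d_k\|$ and $d_k^Ty_k\ge m\alpha_k\|d_k\|^2$. The middle bound in (2.5), together with $t_0=1$, then gives $t_k\le3M/m$ for all $k$. By (2.3),

$$1-\sigma\le\frac{d_k^Ty_k}{\|g_k\|^2}\le M\alpha_kt_k^2\le\frac{9M^3}{m^2}\,\alpha_k.$$

Combining this with (2.2), (2.3) and (2.7) yields

$$f(x_k)-f(x_{k+1})\ge\delta\alpha_k\|g_k\|^2\ge(1-r)\big(f(x_k)-f(x^*)\big).$$

The first estimate follows by induction, and the second follows from the first and (2.7). □
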